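\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\title{Limits of Superlinear Convergence for the Parallel Polyhedral Projection Method: Three, Four and Five Smooth Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the local convergence theory of the Parallel Polyhedral Projection Method (3PM) can be improved for smooth convex sets with a common interior point. The method is known to be superlinear if its iterates eventually violate every set that is active at the limit. Let $\omega$ be the error bound modulus at the limit. With no condition on the iterates, we show that the R-linear rate is at most $\max\{0,1-2\omega^2\}$. This is sharp because 3PM can degenerate into alternating projections. We then exclude that degeneration by asking only that a set whose half-space is binding in one iteration be violated in the next. Under this condition, there are three regimes. For at most three sets, or for any number of sets in $\R^3$, convergence is multistep superlinear. For four sets, it can be merely linear, but it is accelerated: the worst-case rate is exactly $1-2\omega$ for $\omega<1/2$. For five sets, the acceleration is lost: the rate can be at least $1-40\omega^2$ for $\omega\le 1/20$. The last two lower bounds use four balls in $\R^4$ and five balls in $\R^5$. Their iterates violate all the balls but one, and they are stable under perturbation of all the data.
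\end{abstract}

\section{Introduction}\label{sec1}

Given closed convex sets $U_1,\dots,U_m\subset\R^n$ that have a point in common, the convex feasibility problem asks us to
\begin{equation}\label{CFP}
\text{find a point of } U:=U_1\cap\dots\cap U_m .
\end{equation}

The Parallel Polyhedral Projection Method (3PM) of Barros, Guigues and Behling \cite{BGB} replaces each set violated by the iterate $x_k$ with the half-space that supports it at the projection of $x_k$. It then moves to the nearest point of the resulting polyhedron. The iterates converge to some $\bar x\in U$ \cite[Theorem 2.6]{BGB}. Under an error bound with constant $\omega$, the error eventually contracts by the factor $\sqrt{1-\omega^2/4}$ at each step \cite[proof of Theorem 2.8]{BGB}. If $\inter(U)\ne\emptyset$ and the boundaries are smooth, convergence is superlinear \cite[Theorem 2.12]{BGB}, provided that the following condition holds.
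\begin{itemize}
\item[(O)] For all large $k$, the iterate $x_k$ lies outside every set $U_i$ with $\bar x\in\partial U_i$.
\end{itemize}

Some condition on the iterates is needed, since for two sets 3PM can collapse into the Method of Alternating Projections (MAP) \cite[Proposition 2.15]{BGB}. The collapse has a simple cause: a step ends on the boundary of a set, and that set supplies no half-space at the next iteration. To find out whether this is the only obstacle to superlinear convergence, we study a weaker \emph{retention} condition that excludes just this event.
\begin{itemize}
\item[(R)] For all large $k$, if $x_{k+1}$ lies on the boundary of the half-space built for $U_i$ at iteration $k$, then $x_{k+1}\notin U_i$.
\end{itemize}
For strictly convex sets, such as the ellipsoids in the experiments of \cite{BGB}, (R) says only that $x_{k+1}$ is none of the individual projections of $x_k$. In other words, the polyhedral phase is not redundant.

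The closest earlier work is that of Pang \cite{Pang}, which follows Garc\'ia-Palomares \cite{GP} in combining separating half-spaces with quadratic programming. Pang proves superlinear convergence of the two-set iteration in $\R^2$ under regularity conditions (Theorem 4.6 there). He also exhibits linear convergence for a line and a plane in $\R^3$ (Example 4.7), where there is no interior point. In general dimension, he obtains multistep superlinear convergence by storing the half-spaces of many past iterations. The centralized circumcentered-reflection method is superlinear for two smooth sets with a common interior point \cite{cCRM}, and quadratic for $C^2$ boundaries \cite{BC}. For a convex set and an affine subspace, the circumcentered-reflection method has the rate bound $\sqrt{(1-\omega^2)/(1+\omega^2)}$ \cite{Aref}. The 3PM operator has also been used inside Halpern iterations \cite{Halpern}. These results do not describe 3PM itself on several smooth sets when (O) fails.

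Our contributions are listed below. All of them assume that $\inter(U)\neq\emptyset$ and that the sets active at $\bar x$ are smooth there. We write $r_k=\|x_k-\bar x\|$, and $\omega$ is the error bound modulus at $\bar x$.

\medskip
\noindent\textbf{The exact rate without (R).} The R-linear rate is at most $\max\{0,1-2\omega^2\}$ for any number of sets (Theorem \ref{thm:general}). Two discs attain this value for each $\omega<1/\sqrt2$ (Proposition \ref{prop:two}).

\medskip
\noindent\textbf{Three sets or three dimensions.} If (R) holds and $\min\{m,n\}\le3$, then $r_{k+m+2}/r_k\to0$ (Theorem \ref{thm:three}).

\medskip
\noindent\textbf{Four sets.} If (R) holds and $m=4$, the rate is at most $\max\{0,1-2\omega\}$ (Theorem \ref{thm:four}). Thus 3PM gains the square root usually associated with momentum, although it has no memory and no parameters. For each $\omega<1/2$, four balls in $\R^4$ come arbitrarily close to this rate while satisfying (R) (Theorem \ref{thm:fourballs}). In particular, superlinear convergence fails on a nonempty open set of centers, radii and starting points, even though every iterate violates all the sets but one.

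\medskip
\noindent\textbf{Five sets.} For each $\omega\le1/20$, there are five balls in $\R^5$ and a starting point for which (R) holds and $r_{k+1}\ge(1-40\omega^2)r_k$ for all $k$ (Theorem \ref{thm:fiveballs}). This example is also stable. From five sets on, the order $\omega^2$ of the bound in \cite{BGB} is therefore optimal even under (R).

\medskip
Section \ref{sec2} proves the upper bounds and describes a small modification of 3PM for which they hold with no condition on the iterates. Section \ref{sec3} constructs the examples. Section \ref{sec4} states what remains open.

\subsection{Basic definitions and notation}

We work in Euclidean space $\R^n$. The projection onto a nonempty closed convex set $X$ is $P_X$, and $t_+:=\max\{0,t\}$. A \emph{unit normal} to $X$ at $p\in X$ is a unit vector $u$ with $\ip{u}{z-p}\le0$ for all $z\in X$.

If $x_k\to\bar x$, we put $r_k:=\|x_k-\bar x\|$ and call
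\[
\varrho:=\limsup_{k\to\infty} r_k^{1/k}
\]
the \emph{rate} of the sequence. The \emph{error bound modulus} at $\bar x\in\partial U$ is
\[
\omega:=\liminf_{x\to\bar x,\ x\notin U}\ \frac{\max_i\dist(x,U_i)}{\dist(x,U)}\ \in[0,1].
\]
When positive, it is the supremum of the constants allowed in \cite[Definition 2.7]{BGB}.

\section{Convergence rates of 3PM on smooth sets}\label{sec2}

\subsection{3PM method and standing assumption}

Given $x_k\notin U$, let $W_k:=\{i: x_k\notin U_i\}$. For $i\in W_k$, define
\[
p_{ik}:=P_{U_i}(x_k),\qquad u_{ik}:=\frac{x_k-p_{ik}}{\|x_k-p_{ik}\|},\qquad S_{ik}:=\{z:\ip{u_{ik}}{z-p_{ik}}\le0\}.
\]
One iteration of 3PM is
\[
x_{k+1}=P_{\Omega_k}(x_k),\qquad \Omega_k:=\bigcap_{i\in W_k}S_{ik}.
\]
We call $S_{ik}$ \emph{binding} if $x_{k+1}\in\partial S_{ik}$. The method stops if it reaches $U$, so only infinite sequences are of interest. By \cite[Lemma 2.2 and Theorem 2.6]{BGB}, such a sequence converges to a point $\bar x\in U$, and $r_k$ is nonincreasing. Let $I:=\{i:\bar x\in\partial U_i\}$. Then $W_k\subset I$ for large $k$. Our standing assumption is the following.

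\begin{itemize}
\item[(A)] The sequence $(x_k)$ is infinite, $\inter(U)\ne\emptyset$, and for each $i\in I$ the set $U_i$ has exactly one unit normal $a_i$ at $\bar x$.
\end{itemize}

The last requirement holds when the boundaries are differentiable manifolds, as in \cite{BGB}. In this notation, (R) says that for large $k$,
\[
S_{ik}\text{ binding}\ \Longrightarrow\ i\in W_{k+1}.
\]
Condition (O) says that $W_k=I$ for large $k$, so it implies (R). If $U_i$ is strictly convex, then $U_i\cap\partial S_{ik}=\{p_{ik}\}$, and the implication fails exactly when $x_{k+1}=p_{ik}$.

\subsection{Convergence analysis}

In this subsection we assume (A) and translate the sets so that $\bar x=0$. Unit normals to $U_i$ at points tending to $0$ converge to $a_i$, because each of their cluster points is a unit normal at $0$. Let $K$ be the convex cone generated by $\{a_i:i\in I\}$. Let $z_*$ be the point of least norm in the convex hull of these vectors, and put $\omega_0:=\|z_*\|$. Note that $\ip{z_*}{a_i}\ge\omega_0^2$ for all $i\in I$.

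\subsubsection{Reduction to tangent orbits}

We first relate the error bound modulus to the normals. Estimates of this kind are standard, and we include the short proof.

\begin{lemma}[Error bound modulus]\label{lem:omega}
The following statements hold.
\begin{itemize}
\item[(i)] $\omega\ge\omega_0>0$.
\item[(ii)] If $y\in K$ and $\ip yh>0$, then $\omega\ip yh\le\|y\|\max_{i\in I}\ip{a_i}h$. In particular,
\begin{equation}\label{eq:EB}
\omega\|y\|\le\max_{i\in I}\ip{a_i}y\qquad\text{for all }y\in K.
\end{equation}
\item[(iii)] If the vectors $a_i$, $i\in I$, are linearly independent, then $\omega=\omega_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) An interior point of $U$ has negative inner product with every $a_i$, so $\omega_0>0$. Let $x\notin U$ tend to $0$ and put $q=P_U(x)$. Since $\inter(U)\neq\emptyset$, the normal cone to $U$ at $q$ is the sum of the normal cones to the sets $U_i$ \cite[Corollary 23.8.1]{Rock}. Hence $x-q=\sum\nu_in_i$, where the sum runs over a subset of $I$, $\nu_i\ge0$, and $n_i$ is a unit normal to $U_i$ at $q$. As $n_i\to a_i$, we have $\|x-q\|\ge(\omega_0-o(1))\sum\nu_i$. Also,
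\[
\|x-q\|^2=\sum\nu_i\ip{n_i}{x-q}\le\Big(\sum\nu_i\Big)\max_i\dist(x,U_i).
\]
Together these give $\omega\ge\omega_0$.

(ii) Since $\ip y{\cdot}\le0$ on $U$, we have $\dist(th,U)\ge t\ip yh/\|y\|$ for $t>0$. Suppose that $t$ is small and $th\notin U_i$, so that $i\in I$. Let $u$ be the unit normal at $p=P_{U_i}(th)$ that points to $th$. Since $0\in U_i$, we have $\ip up\ge0$, and therefore
\[
\dist(th,U_i)=\ip u{th-p}\le t\ip uh=t\ip{a_i}h+o(t).
\]
The claim follows from the definition of $\omega$. Taking $h=y$ gives \eqref{eq:EB}.

(iii) Choose $h$ with $\ip{a_i}h=1$ for all $i\in I$, and apply (ii) with $y=z_*$.
\end{proof}

We study 3PM by magnifying it around its limit. The next definition records what survives the magnification.

\begin{definition}[Tangent orbit]\label{def:orbit}
For a sequence $(y_j)_{j\ge0}$ in $K$ with $\|y_0\|=1$, write $s_i(j):=\ip{a_i}{y_j}$ and $d_j:=y_j-y_{j+1}$. The sequence is a \emph{tangent orbit} if $d_j=\sum_{i\in I}\lambda_{ij}a_i$ with $\lambda_{ij}\ge0$ and, for all $i$ and $j$,
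\begin{itemize}
\item[(T1)] $s_i(j)>0$ implies $s_i(j+1)\le0$;
\item[(T2)] $\lambda_{ij}>0$ implies $s_i(j)\ge0$ and $s_i(j+1)=0$.
\end{itemize}
It is \emph{retentive} if, in addition,
\begin{itemize}
\item[(T3)] $\lambda_{ij}>0$ implies $s_i(j+2)\le0$.
\end{itemize}
\end{definition}

Every tangent orbit satisfies
\begin{equation}\label{eq:basic}
\ip{d_j}{y_{j+1}}=0,\qquad \|y_{j+1}\|\le\|y_j\|,\qquad \omega\|y_j\|\le\max_is_i(j)\le\|d_j\| .
\end{equation}
The equality follows from (T2) and implies the monotonicity. The last two inequalities follow from \eqref{eq:EB} and (T1). In particular, $d_j\ne0$ whenever $y_j\ne0$.

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $N\ge1$, and suppose that $\|y_N\|\le q$ for every tangent orbit. Then
\[
\limsup_{k\to\infty}\frac{r_{k+N}}{r_k}\le q,\qquad\text{and hence}\qquad\varrho\le q^{1/N}.
\]
If (R) holds, it suffices that $\|y_N\|\le q$ for every retentive tangent orbit.
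\end{lemma}

\begin{proof}
We consider only large $k$. Put $\epsilon_k:=\sup\{\|u_{il}-a_i\|: l\ge k,\ i\in W_l\}$, which tends to $0$. For $i\in W_k$ we have $\|p_{ik}\|\le r_k$ and $\ip{a_i}{p_{ik}}\le0$, so
\begin{equation}\label{eq:offset}
0\le\ip{u_{ik}}{p_{ik}}\le\|u_{ik}-a_i\|\,r_k .
\end{equation}
Since $x_k\notin S_{ik}$ and $x_{k+1}\in S_{ik}$, it follows that
\begin{equation}\label{eq:approx}
\ip{a_i}{x_k}\ge-\epsilon_kr_k,\qquad\ip{a_i}{x_{k+1}}\le2\epsilon_kr_k\qquad(i\in W_k).
\end{equation}
If $S_{ik}$ is binding, we also have $\ip{a_i}{x_{k+1}}\ge-\epsilon_kr_k$.

The optimality conditions for the projection onto $\Omega_k$ read $x_k-x_{k+1}=\sum_{i\in W_k}\mu_{ik}u_{ik}$, where $\mu_{ik}\ge0$, and $\mu_{ik}>0$ only if $S_{ik}$ is binding. Put $\mu_{ik}=0$ for $i\notin W_k$. Summing over the iterations gives
\[
x_k=\sum_{l\ge k}\sum_{i\in W_l}\mu_{il}u_{il}.
\]
Each $u_{il}$ in this sum has inner product at least $\omega_0/2$ with the unit vector $z_*/\omega_0$. Hence
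\[
\sum_{l\ge k}\sum_i\mu_{il}\le\frac{2r_k}{\omega_0},\qquad\dist(x_k,K)\le\frac{2\epsilon_kr_k}{\omega_0}.
\]

Choose a sequence of indices $k$ along which $r_{k+N}/r_k$ tends to its upper limit. By a diagonal argument, we may assume that $x_{k+j}/r_k\to y_j$ and $\mu_{i,k+j}/r_k\to\lambda_{ij}$ along this sequence, for all $i$ and $j$. Then $y_j\in K$, $\|y_0\|=1$ and $d_j=\sum_i\lambda_{ij}a_i$.

If $s_i(j)>0$, then eventually $\ip{a_i}{x_{k+j}}>0$, so $i\in W_{k+j}$ and \eqref{eq:approx} gives (T1). If $\lambda_{ij}>0$, then eventually $S_{i,k+j}$ is binding, which gives (T2). Under (R) we then also have $i\in W_{k+j+1}$, and \eqref{eq:approx} gives (T3). Finally, $\|y_N\|$ equals the upper limit in the statement.
\end{proof}

\subsubsection{Linear convergence for any number of sets}

By (T1), consecutive points of a tangent orbit violate disjoint groups of constraints. This lets us apply the error bound to two points at once.

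\begin{theorem}[Rate without retention]\label{thm:general}
If (A) holds, then $\varrho\le(1-2\omega^2)_+$.
\end{theorem}

\begin{proof}
Let $N\ge2$ and consider a tangent orbit with $y_N\ne0$. For $j\le N$, use \eqref{eq:basic} to define $\vartheta_j\in(0,\pi/2]$ by
\[
\cos\vartheta_j=\|y_{j+1}\|/\|y_j\|,\qquad \sin\vartheta_j=\|d_j\|/\|y_j\|.
\]
For $j<N$, the vector $h=y_j/\|d_j\|+y_{j+1}/\|d_{j+1}\|$ lies in $K$. By (T1) and \eqref{eq:basic}, it satisfies $\ip{a_i}h\le1$ for all $i$, so $\|h\|\le1/\omega$ by \eqref{eq:EB}. The orthogonal decomposition $y_j=d_j+y_{j+1}$ gives $\|h\|^2=1+(\cot\vartheta_j+1/\sin\vartheta_{j+1})^2$. Therefore
\[
\cot\vartheta_j+\frac1{\sin\vartheta_{j+1}}\le\kappa:=\sqrt{\omega^{-2}-1}\qquad(0\le j<N).
\]
Put $t_j:=\cot\vartheta_j+1/\sin\vartheta_j=\cot(\vartheta_j/2)$, which exceeds $1$ for $j<N$. Summing the inequalities above gives $\sum_{j=1}^{N-1}t_j\le N\kappa$.

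We have $\cos\vartheta_j=F(t_j)$, where $F(t)=(t^2-1)/(t^2+1)$. On $(1,\infty)$, the function $\log F$ is increasing and concave, since its derivative $4t/(t^4-1)$ is positive and decreasing. Jensen's inequality yields
\[
\|y_N\|\le\prod_{j=1}^{N-1}F(t_j)\le\Big[F\Big(\frac{N\kappa}{N-1}\Big)_+\Big]^{N-1}.
\]
The final bound also holds if $y_N=0$. Applying Lemma \ref{lem:limit} and letting $N\to\infty$, we get $\varrho\le F(\kappa)_+=(1-2\omega^2)_+$.
\end{proof}

\subsubsection{Superlinear convergence for three sets or in three dimensions}

In a retentive orbit, consecutive steps never form an obtuse angle. Camerini, Fratta and Maffioli \cite{CFM} deflect subgradient directions in order to suppress such zigzags; here the property holds automatically. It forces each step to slide along a hyperplane whose constraint was violated just before.

\begin{lemma}[Sliding constraint]\label{lem:slide}
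Let $(y_j)$ be a retentive tangent orbit with $y_N\ne0$. For each $j=1,\dots,N$, there is an index $i=i(j)$ with $\lambda_{ij}>0$ and
\begin{equation}\label{eq:pattern}
s_i(j-1)>0,\qquad s_i(j)=s_i(j+1)=0,\qquad s_i(j+2)\le0 .
\end{equation}
Moreover, $i(j)\ne i(l)$ whenever $1\le l-j\le3$.
\end{lemma}

\begin{proof}
By (T2) and (T3),
\[
\ip{d_{j-1}}{d_j}=\sum_i\lambda_{i,j-1}\big(s_i(j)-s_i(j+1)\big)\ge0 .
\]
Since $y_{j-1}=d_{j-1}+d_j+y_{j+1}$, we obtain from \eqref{eq:basic} that
\[
\sum_i\lambda_{ij}s_i(j-1)=\ip{d_j}{y_{j-1}}\ge\|d_j\|^2>0 .
\]
Thus some $i$ has $\lambda_{ij}>0$ and $s_i(j-1)>0$. The remaining relations in \eqref{eq:pattern} follow from (T1)--(T3). For the last claim, note that $s_{i(l)}(l-1)>0$, whereas $s_{i(j)}$ is nonpositive at $j$, $j+1$ and $j+2$.
\end{proof}

When the normals span at most three dimensions, we can project the orbit centrally onto a plane. There it follows a zigzag that never slides twice along the same line.

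\begin{theorem}[Multistep superlinear convergence]\label{thm:three}
Assume (A) and (R). If the vectors $a_i$, $i\in I$, span a space of dimension at most three, in particular if $m\le3$ or $n\le3$, then
\[
\lim_{k\to\infty}\frac{r_{k+|I|+2}}{r_k}=0,\qquad\text{and hence}\qquad\varrho=0 .
\]
\end{theorem}

\begin{proof}
Let $N=|I|+2$. By Lemma \ref{lem:limit}, it suffices to show that $y_N=0$ for every retentive tangent orbit. Suppose that $y_N\neq0$. Nonzero points of $K$ have positive inner product with $z_*$, so we may define
\[
z_j:=\frac{y_j}{\ip{z_*}{y_j}}\quad(0\le j\le N),\qquad\delta_j:=z_{j+1}-z_j\quad(0\le j<N).
\]
The vectors $\delta_j$ lie in the orthogonal complement of $z_*$ within the span of the normals, which has dimension at most two. They are nonzero, because $y_j=d_j+y_{j+1}$ is a sum of two nonzero orthogonal vectors and so is not parallel to $y_{j+1}$.

Put $b_j:=a_{i(j)}$ for $1\le j<N$. By \eqref{eq:pattern},
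\begin{equation}\label{eq:zig}
\ip{b_j}{\delta_{j-1}}<0,\qquad\ip{b_j}{\delta_j}=0 .
\end{equation}
Hence $\delta_{j-1}$ and $\delta_j$ are linearly independent. For $2\le j<N$ we can therefore write
\[
\delta_j=\xi_j\delta_{j-2}+\xi_j'\delta_{j-1},\qquad\xi_j\ne0 .
\]

We claim that both coefficients are positive. Taking the inner product with $b_{j-1}$ and using \eqref{eq:pattern}, we get
\[
\xi_j\ip{b_{j-1}}{\delta_{j-2}}=\ip{b_{j-1}}{z_{j+1}}\le0,
\]
so $\xi_j>0$ by \eqref{eq:zig}. Next, $\ip{b_j}{z_{j-1}}>0$, so (T1) gives $\ip{b_j}{z_{j-2}}\le0$, and thus $\ip{b_j}{\delta_{j-2}}>0$. The identity
\[
0=\xi_j\ip{b_j}{\delta_{j-2}}+\xi_j'\ip{b_j}{\delta_{j-1}}
\]
now shows that $\xi_j'>0$.

By induction on $l$, for $1\le j<l<N$, the expansion of $\delta_l$ in the basis $(\delta_{j-1},\delta_j)$ has a positive coefficient on $\delta_{j-1}$. By \eqref{eq:zig}, $\ip{b_j}{\delta_l}<0=\ip{b_l}{\delta_l}$, so $i(j)\ne i(l)$. We have found $N-1=|I|+1$ distinct elements of $I$, a contradiction.
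\end{proof}

\subsubsection{Accelerated linear convergence for four sets}

With four normals, Lemma \ref{lem:slide} leaves only one possibility: the constraints are visited cyclically. The violations then obey a three-term recurrence, which we can estimate sharply.

\begin{theorem}[Rate for four sets]\label{thm:four}
Assume (A) and (R). If $|I|\le4$, in particular if $m\le 4$, then $\varrho\le(1-2\omega)_+$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:three}, we may assume that there are four linearly independent normals. Lemma \ref{lem:omega}(iii) then gives
\begin{equation}\label{eq:bary}
\Big\|\sum_{i\in I}a_i\Big\|\ge4\omega_0=4\omega .
\end{equation}
Let $L\ge1$ and $N=4L+6$, and consider a retentive tangent orbit with $y_N\ne0$. Any four consecutive indices $i(j)$ are distinct, so $i(j)$ has period four. We label the normals by residues modulo $4$ in such a way that $i(j)=j$, and we put
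\[
v_j:=s_{j+1}(j),\qquad w_j:=-s_{j+2}(j),
\]
\[
\alpha_j:=-\ip{a_j}{a_{j+1}},\qquad\gamma_j:=\ip{a_{j-1}}{a_{j+1}}-\alpha_{j-1}\alpha_j .
\]
By \eqref{eq:pattern}, $v_j>0$ for $j<N$.

\emph{The recurrence.} Let $2\le j\le N-3$; this range contains every residue. Since $s_{j+2}(j+1)>0$ and $s_{j+3}(j+2)>0$, conditions (T2) and (T3) give $\lambda_{j+2,j}=\lambda_{j+3,j}=0$. Moreover, $\lambda_{jj}>0$, $\ip{a_j}{d_j}=0$ and $\ip{a_{j+1}}{d_j}=v_j$. It follows that $0<\alpha_j<1$ and
\[
d_j=\frac{v_j}{1-\alpha_j^2}\,(a_{j+1}+\alpha_ja_j).
\]
By \eqref{eq:pattern} and the definitions, $\ip{a_{j-1}}{d_j}=w_{j+1}\ge0$ and $\ip{a_{j+2}}{d_j}=-w_j-v_{j+1}$. Substituting the formula for $d_j$, we obtain
\[
w_{j+1}=\frac{\gamma_jv_j}{1-\alpha_j^2},\qquad
v_{j+1}=\alpha_{j+1}v_j-\frac{\alpha_j\gamma_{j+1}}{1-\alpha_j^2}\,v_j-w_j .
\]
Thus all four numbers $\gamma_j$ are nonnegative, and $v_{j+1}\le v_j$ for $3\le j\le N-3$. Let $\alpha:=\min_j\alpha_j$. Using $v_{j-1}\ge v_j$ in the formula for $w_j$, we get
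\begin{equation}\label{eq:ratio}
\frac{v_{j+1}}{v_j}\le\alpha_{j+1}-\frac{\alpha\,\gamma_{j+1}+\gamma_{j-1}}{1-\alpha^2}\qquad(4\le j\le4L+3).
\end{equation}

\emph{Averaging over a period.} Let $\Gamma:=\gamma_1+\dots+\gamma_4$. Let $P$ and $Q$ be the two numbers $2-\alpha_1-\alpha_3$ and $2-\alpha_2-\alpha_4$, named so that $P\ge Q$. Then $1-\alpha\le P$, and
\[
\Big\|\sum_ia_i\Big\|^2=4-2\sum_{j=1}^4\alpha_j+\sum_{j=1}^4(\alpha_{j-1}\alpha_j+\gamma_j)=PQ+\Gamma .
\]
The sum of the right-hand side of \eqref{eq:ratio} over four consecutive indices is therefore
\[
4-P-Q-\frac{\Gamma}{1-\alpha}\le4-P-\frac{PQ+\Gamma}{P}\le4-2\sqrt{PQ+\Gamma}\le4-8\omega,
\]
where the last step uses \eqref{eq:bary}. The $4L$ ratios in \eqref{eq:ratio} are positive, and their arithmetic mean is at most $1-2\omega$. Hence $\omega<1/2$ and
\[
v_{4L+4}\le(1-2\omega)^{4L}v_4\le(1-2\omega)^{4L}.
\]

By \eqref{eq:pattern}, $v_{4L+4}$ is the only positive number among the $s_i(4L+4)$. Thus \eqref{eq:basic} gives
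\[
\|y_{4L+6}\|\le\|y_{4L+4}\|\le\omega^{-1}\big[(1-2\omega)_+\big]^{4L}.
\]
The resulting bound on $\|y_{4L+6}\|$ also holds if $y_{4L+6}=0$. We conclude by applying Lemma \ref{lem:limit} and letting $L\to\infty$.
\end{proof}

\subsection{A variant with automatic retention}\label{sec:tangent}

Let \emph{tangent 3PM} be the following modification. If $x_k\in\partial U_i$, a half-space that supports $U_i$ at $x_k$ is added to those defining $\Omega_k$. When $x_k=p_{i,k-1}$, such a half-space is already available from the previous iteration. Reusing it was suggested for two sets in \cite[Section 4]{Pang}.

\begin{corollary}[Rates of tangent 3PM]\label{cor:tangent}
Every infinite sequence generated by tangent 3PM converges to a point of $U$. For such sequences, Theorems \ref{thm:general}, \ref{thm:three} and \ref{thm:four} remain true with the hypothesis (R) deleted.
\end{corollary}

\begin{proof}
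The new polyhedron contains $U$ and is contained in the polyhedron of 3PM. Hence, for every $u\in U$,
\[
\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\max_i\dist(x_k,U_i)^2 .
\]
So the sequence is bounded, its cluster points lie in $U$, and its distance to each of them is nonincreasing. It therefore converges.

Now put $W_k=\{i:x_k\notin\inter(U_i)\}$. If $x_k\in\partial U_i$, let $p_{ik}=x_k$ and let $u_{ik}$ be the chosen unit normal. Since $x_k\notin\inter(S_{ik})$, inequalities \eqref{eq:offset} and \eqref{eq:approx} still hold. If $S_{ik}$ is binding, then $x_{k+1}\notin\inter(U_i)$, so $i\in W_{k+1}$ automatically. The proof of Lemma \ref{lem:limit} therefore produces retentive orbits, and the three theorems use the iterates only through that lemma.
\end{proof}

\section{Lower bounds for intersections of balls}\label{sec3}

In all our examples $m=n$, the unit vectors $a_1,\dots,a_m$ form a basis, and
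\begin{equation}\label{eq:balls}
U_i=\{x\in\R^m:\|x+a_i\|\le1\}.
\end{equation}
The origin lies on every sphere $\partial U_i$, with unit normal $a_i$. Independence of the normals gives $\inter(U)\ne\emptyset$. Indices are taken modulo $m$, and the Gram matrix $G=(\ip{a_i}{a_j})$ is circulant. The barycenter of the $a_i$ then has the same inner product with each of them, so it equals $z_*$. By Lemma \ref{lem:omega}(iii), the modulus at the origin satisfies
\begin{equation}\label{eq:modulus}
\omega^2=\frac1m\sum_{j=1}^m\ip{a_1}{a_j}.
\end{equation}

\subsection{Two discs}

Theorem \ref{thm:general} is sharp because of the classical local rate of MAP, which we recall in our notation.

\begin{proposition}[Sharpness without retention]\label{prop:two}
For every $\omega\in(0,1/\sqrt2)$, there are two discs and a 3PM sequence satisfying (A), with modulus $\omega$, such that $r_{k+1}/r_k\to1-2\omega^2$.
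\end{proposition}

\begin{proof}
Let $\alpha=1-2\omega^2$ and $\ip{a_1}{a_2}=-\alpha$, in agreement with \eqref{eq:modulus}. Put $t_1=(a_2+\alpha a_1)/\sqrt{1-\alpha^2}$, and define $t_2$ symmetrically. If $x\in\partial U_1\setminus U_2$ tends to $0$, then $x/\|x\|\to t_1$. The next iterate is
\[
P_{U_2}(x)=x-\ip{a_2}xa_2+o(\|x\|)=\alpha\|x\|t_2+o(\|x\|).
\]
For small $x$, this point lies in $\partial U_2\setminus U_1$, because $\ip{a_1}{t_2}>0$. The same holds with the indices exchanged. So any $x_1\in\partial U_1\setminus U_2$ close enough to $0$ has the required property.
\end{proof}

\subsection{Stable cycles}

Our main examples share one mechanism. At iteration $k$, only the ball $U_{k+1}$ contains the iterate, so 3PM ignores it. The step leaves $U_{k+1}$ and enters $U_{k+2}$, and the situation repeats with shifted indices.

\begin{lemma}[Stable cycles]\label{lem:cycle}
Let $m\ge4$ and consider the balls \eqref{eq:balls}. Suppose that there are positive numbers $\varphi_0,\dots,\varphi_{m-3}$, $B$ and $C$, with $B^2>4C$, such that the vectors $g_k:=\sum_{l=0}^{m-3}\varphi_la_{k-l}$ satisfy
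\begin{equation}\label{eq:g}
\ip{a_k}{g_k}=1,\qquad\ip{a_{k+1}}{g_k}=-B,\qquad\ip{a_{k+2}}{g_k}=C,
\end{equation}
and $\ip{a_i}{g_k}=0$ for all other $i$. Let $\sigma$ be the larger root of $t^2-Bt+C$, and let $\eta>0$. Then there is a starting point $x_1$ with the following properties, which also hold after every sufficiently small perturbation of the centers, the radii and $x_1$.
\begin{itemize}
\item[(i)] Each $x_k$ lies in the interior of $U_{k+1}$ and outside the other $m-1$ balls.
\item[(ii)] The binding half-spaces at iteration $k$ are those with $i\ne k+1,k+2$.
\item[(iii)] The limit $\bar x$ lies on all $m$ spheres, and $|r_{k+1}/r_k-\sigma|\le\eta$ for all $k$.
\end{itemize}
In particular, (A) and (R) hold. For the unperturbed balls, $\bar x=0$.
\end{lemma}

\begin{proof}
\emph{The linear model.} Let $\tau\in(0,\sigma)$ be the smaller root, and put $\psi(t):=C/(B-t)$. Let $y_k(t)$ be the vector whose inner product is $1$ with $a_k$, $-t$ with $a_{k+1}$, and $0$ with every other $a_i$. By \eqref{eq:g},
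\begin{equation}\label{eq:model}
y_k(t)-g_k=(B-t)\,y_{k+1}(\psi(t))\qquad(t<B).
\end{equation}
We have $B-\tau=\sigma$, $\psi(\tau)=\tau$ and $\psi'(\tau)=\tau/\sigma\in(0,1)$. Since $G$ is circulant, $\|y_k(t)\|$ does not depend on $k$. Since $g_k\neq0$ is orthogonal to $y_{k+1}(\tau)$, identity \eqref{eq:model} gives $\sigma<1$. We may assume that $\sigma+\eta<1$.

Choose a short closed interval $J\subset(0,B)$, centered at $\tau$, such that $\psi(J)\subset\inter(J)$ and
\[
\left|\frac{\|y_k(t)-g_k\|}{\|y_k(t)\|}-\sigma\right|\le\frac\eta2\qquad(t\in J).
\]

\emph{Perturbed data.} By the implicit function theorem, the perturbed spheres have a common point near $0$ that depends continuously on the data. We translate this point to the origin. Then $U_i$ has radius $R_i$ and center $-R_ia_i'$ for some unit vector $a_i'$. Let $\theta,\zeta\in(0,1)$ be small parameters, to be fixed below, and assume that $\|a_i'-a_i\|\le\zeta$ and $|R_i-1|\le\zeta$.

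We call $x$ \emph{$k$-admissible} if $\|x\|\le\zeta$, $x\notin U_i$ for all $i\ne k+1$, and
\[
v:=\ip{a_k}x>0,\qquad t:=-\frac{\ip{a_{k+1}}x}v\in J,\qquad|\ip{a_i}x|\le\theta v\quad(i\ne k,k+1).
\]
We show that one iteration maps such a point to a $(k+1)$-admissible point. The constants in the $O(\cdot)$ terms depend only on $G$ and $J$.

\emph{One iteration.} We have $x/v=y_k(t)+O(\theta)$, so $\|x\|=O(v)$. For small $\zeta$,
\[
\|x\|^2+2R_{k+1}\ip{a'_{k+1}}x=v\,(-2t+O(\zeta))<0,
\]
which means that $x\in\inter(U_{k+1})$. For $i\ne k+1$, the half-space built by 3PM has the form $S_i=\{z:\ip{u_i}z\le vc_i\}$, where
\[
u_i=\frac{x+R_ia_i'}{\|x+R_ia_i'\|}=a_i+O(\zeta),\qquad0\le c_i=O(\zeta).
\]
The estimate for $c_i$ is \eqref{eq:offset}, with $a_i'$ in place of $a_i$.

Let $E$ be the set of indices other than $k+1$ and $k+2$. Let $x^+$ be the projection of $x$ onto the affine space $\bigcap_{i\in E}\partial S_i$, and write $x-x^+=v\sum_{i\in E}\mu_iu_i$. Since the $a_i$ are independent, $(\mu,x^+/v)$ is a smooth function of $(x/v,u,c)$ for $u$ near $a$. At $(y_k(t),a,0)$, its value is given by $\mu_{k-l}=\varphi_l$ and $x^+/v=y_k(t)-g_k$. Thus, by \eqref{eq:model},
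\[
\mu_{k-l}=\varphi_l+O(\theta+\zeta),\qquad x^+/v=(B-t)\,y_{k+1}(\psi(t))+O(\theta+\zeta).
\]
Put $v^+:=\ip{a_{k+1}}{x^+}$. As $J$ is compact, we can fix $\theta$ so small that, for all sufficiently small $\zeta$,
\begin{gather}
\mu_i>0\quad(i\in E),\qquad\ip{u_{k+2}}{x^+}<0,\label{eq:kkt}\\
v^+\ge\tfrac12(B-\max J)\,v,\qquad\ip{a'_{k+1}}{x^+}>0,\qquad-\ip{a_{k+2}}{x^+}/v^+\in J,\label{eq:next}\\
\big|\,\|x^+\|/\|x\|-\sigma\,\big|\le\eta .\label{eq:contract}
\end{gather}

By \eqref{eq:kkt}, $x^+$ satisfies the optimality conditions for the projection of $x$ onto $\bigcap_{i\ne k+1}S_i$. So it is the next 3PM iterate, and the binding half-spaces are exactly those indexed by $E$.

For $i\in E$, the equality $\ip{u_i}{x^+}=vc_i$ gives $|\ip{a_i}{x^+}|=O(\zeta)v$. This is at most $\theta v^+$ once $\zeta$ is fixed small enough. Next, $x^+\notin U_{k+1}$ by \eqref{eq:next}. For $i\in E$, the hyperplane $\partial S_i$ meets $U_i$ only at $P_{U_i}(x)$. The step $x-x^+$ is not parallel to $u_i$, because it has $m-2\ge2$ positive coefficients on independent vectors. Hence $x^+\ne P_{U_i}(x)$, and so $x^+\notin U_i$. Finally, $\|x^+\|\le\zeta$ by \eqref{eq:contract}. Thus $x^+$ is $(k+1)$-admissible.

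\emph{The starting point.} For the unperturbed balls, define $x_1$ by
\[
\ip{a_1}{x_1}=v,\qquad\ip{a_2}{x_1}=-\tau v,\qquad\ip{a_i}{x_1}=\theta v/2\quad(i\ne1,2),
\]
with $v>0$ so small that $\|x_1\|<\zeta$. For $i\ne2$ we have $\ip{a_i}{x_1}>0$, so $x_1\notin U_i$. All the conditions for $1$-admissibility hold strictly, and therefore they survive small perturbations. By induction, $x_k$ is $k$-admissible for every $k$, which gives (i) and (ii). By \eqref{eq:contract}, the iterates converge to the common point of the spheres and satisfy (iii).
\end{proof}

By (i), no iterate lies on any of the spheres. The examples below therefore apply to tangent 3PM as well.

\subsection{Four balls and five balls}

It remains to choose the Gram matrices. We begin with the example that matches Theorem \ref{thm:four}.

\begin{theorem}[Four balls]\label{thm:fourballs}
Let $0<\omega<1/2$ and $0<q<1-2\omega$. There are four unit balls in $\R^4$ and a 3PM sequence satisfying (A) and (R), with modulus $\omega$, such that every iterate violates three of the balls and
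\[
r_{k+1}\ge q\,r_k\qquad\text{for all }k .
\]
All these properties, except the exact values of the radii and the modulus, persist under small perturbations of the centers, the radii and the starting point.
\end{theorem}

\begin{proof}
Take $\alpha$ slightly larger than $1-2\omega$, and put $\beta=4\omega^2-1+2\alpha$. Let $G$ be the circulant matrix with first row $(1,-\alpha,\beta,-\alpha)$. The number
\[
\beta-\alpha^2=4\omega^2-(1-\alpha)^2
\]
is positive and tends to $0$ as $\alpha\downarrow1-2\omega$, so we may assume that $0<\beta<1$. The eigenvalues of $G$ are $4\omega^2$, $1-\beta$ (twice) and $1+2\alpha+\beta$. They are positive, so $G$ is the Gram matrix of a basis of unit vectors. By \eqref{eq:modulus}, the modulus is $\omega$.

The vector $g_k=(a_k+\alpha a_{k-1})/(1-\alpha^2)$ is orthogonal to $a_{k-1}$, and it satisfies \eqref{eq:g} with
\[
B=\frac{\alpha(1-\beta)}{1-\alpha^2},\qquad C=\frac{\beta-\alpha^2}{1-\alpha^2}.
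\]
As $\alpha\downarrow1-2\omega$, we have $C\to0$ and $B\to1-2\omega$. Hence eventually $B^2>4C$ and $\sigma>q$. Lemma \ref{lem:cycle} with $\eta=\sigma-q$ completes the proof.
\end{proof}

For an instance with rational Gram matrix, take $\alpha=1/2$ and $\beta=2/7$. Then $B=10/21$, $C=1/21$ and $\sigma=1/3$.

A fifth ball allows three binding half-spaces in each iteration, and this is enough to destroy the acceleration.

\begin{theorem}[Five balls]\label{thm:fiveballs}
Let $0<\omega\le1/20$. There are five unit balls in $\R^5$ and a 3PM sequence satisfying (A) and (R), with modulus $\omega$, such that every iterate violates four of the balls and
\[
r_{k+1}\ge(1-40\omega^2)\,r_k\qquad\text{for all }k .
\]
All these properties, except the exact values of the radii and the modulus, persist under small perturbations of the centers, the radii and the starting point.
\end{theorem}

\begin{proof}
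Put $\varepsilon=\omega^2\le1/400$ and $\beta=(1+15\varepsilon)/6<1/5$. Let $G$ be the circulant matrix with first row $(1,-\frac23,\beta,\beta,-\frac23)$. Its eigenvalues are
\[
1-\tfrac43\cos\tfrac{2\pi l}5+2\beta\cos\tfrac{4\pi l}5,\qquad l=0,\dots,4 .
\]
For $l=0$ this equals $5\varepsilon$. For $l\ne0$ we have $\cos\frac{2\pi l}5<\frac13$, so the eigenvalue exceeds $1-\frac49-\frac25>0$. Thus $G$ is the Gram matrix of a basis of unit vectors. By \eqref{eq:modulus}, the modulus is $\omega$.

Consider the vector
\[
\tilde g_k:=a_k+(1-3\varepsilon)\,a_{k-1}+\tfrac12(1-9\varepsilon)\,a_{k-2},
\]
whose coefficients are positive. Direct computation gives $\ip{a_{k-1}}{\tilde g_k}=\ip{a_{k-2}}{\tilde g_k}=0$ and, with $D:=1+6\varepsilon-27\varepsilon^2$,
\begin{align*}
\ip{a_k}{\tilde g_k}&=\tfrac5{12}D,\\
\ip{a_{k+1}}{\tilde g_k}&=-\tfrac5{12}(1-6\varepsilon+45\varepsilon^2),\\
\ip{a_{k+2}}{\tilde g_k}&=\tfrac5{12}\cdot18\varepsilon(1-\varepsilon).
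\end{align*}
Hence $g_k=12\tilde g_k/(5D)$ satisfies \eqref{eq:g} with $B,C>0$, and
\[
\chi(t):=D\,(t^2-Bt+C)=Dt^2-(1-6\varepsilon+45\varepsilon^2)\,t+18\varepsilon(1-\varepsilon).
\]
We have $\chi(1)=30\varepsilon(1-3\varepsilon)$, $\chi'(1)=1+18\varepsilon-99\varepsilon^2\ge1$ and $0<D<2$. Therefore
\[
\chi(1-40\varepsilon)\le30\varepsilon-40\varepsilon+1600D\varepsilon^2\le(4D-10)\,\varepsilon<0 .
\]
It follows that $B^2>4C$ and $\sigma>1-40\omega^2$. Lemma \ref{lem:cycle} with $\eta=\sigma-(1-40\omega^2)$ completes the proof.
\end{proof}

The same rate occurs for every $m>5$. It suffices to add balls whose interiors contain $U$ and all the iterates.

\section{Concluding Remarks}\label{sec4}

For smooth sets with a common interior point, the table below gives the supremum of the rate $\varrho$ over all dimensions and all instances with modulus $\omega\le1/20$.

\begin{center}
\begin{tabular}{|c|c|c|}
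\hline
Number of sets & 3PM & 3PM under (R), or tangent 3PM\\
\hline
$m=2,3$ & $1-2\omega^2$ & $0$\\
$m=4$ & $1-2\omega^2$ & $1-2\omega$\\
$m\ge5$ & $1-2\omega^2$ & between $1-40\omega^2$ and $1-2\omega^2$\\
\hline
\end{tabular}
\end{center}

The loss of a binding half-space is thus the only obstacle to multistep superlinear convergence for up to three sets, or in up to three dimensions. Beyond that, the sets can take turns being ignored. Since this happens stably for balls, it cannot be excluded by higher smoothness, strong convexity or generic data.

Two questions are not settled here. For $m\ge5$ under (R), we have determined the order $\omega^2$ of the worst-case gap $1-\varrho$, but not its constant. For five or more sets in $\R^4$, we do not know whether the acceleration of Theorem \ref{thm:four} survives.

\begin{thebibliography}{9}

\bibitem{Aref}
R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos.
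The circumcentered-reflection method achieves better rates than alternating projections.
\emph{Comput. Optim. Appl.}, 79:507--530, 2021.

\bibitem{BGB}
P. Barros, V. Guigues, and R. Behling.
Parallel polyhedral projection method for the convex feasibility problem.
arXiv:2506.15895, 2025.

\bibitem{Halpern}
P. Barros, V. Guigues, R. Behling, and L.-R. Santos.
New operator designs for Halpern iterations with explicit rates under H\"older error bounds.
arXiv:2601.14451, 2026.

\bibitem{cCRM}
R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos.
On the centralization of the circumcentered-reflection method.
\emph{Math. Program.}, 205:337--371, 2024.

\bibitem{BC}
Y. Bello-Cruz.
Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition.
arXiv:2604.11450, 2026.

\bibitem{CFM}
P. M. Camerini, L. Fratta, and F. Maffioli.
On improving relaxation methods by modified gradient techniques.
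\emph{Math. Programming Study}, 3:26--34, 1975.

\bibitem{GP}
U. M. Garc\'ia-Palomares.
A superlinearly convergent projection algorithm for solving the convex inequality problem.
\emph{Oper. Res. Lett.}, 22:97--103, 1998.

\bibitem{Pang}
C. H. J. Pang.
Set intersection problems: supporting hyperplanes and quadratic programming.
\emph{Math. Program.}, 149:329--359, 2015. Statement numbers refer to the preprint arXiv:1212.6843.

\bibitem{Rock}
R. T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\end{thebibliography}

\end{document}
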